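\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\supp}{\mathrm{supp}\,}

\begin{document}

\title{Exact Controllability of Flocks of Mobile Autonomous Agents via a Single Reference Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- This paper studies how much of the motion of a flock can be commanded through its reference velocity. The agents are point masses in $\R^n$, $n\geq 2$, coupled along a fixed connected graph by pair potentials and linear velocity alignment. The only input is one time-varying signal shared by the informed agents. For potentials that blow up at zero distance, we prove an alternative. If all agents have the same signal gain and the same damping per unit mass, the signal has no effect on their relative motion. In every other case it can transfer all positions and velocities exactly, in any prescribed time and without collisions, provided that the two end configurations avoid finitely many subspaces of codimension $n$. With a single informed agent, all collision-free states are allowed. Next, for forces that are bounded and not identically zero beyond a given safety distance, we prove that all transfers between well separated states can respect this distance, given enough time, if and only if a Kalman rank condition holds. Finally, with one informed agent, no damping and attraction that decays like a power, widely spaced generic formations can be changed into one another with arbitrarily small accelerations. The signals are open-loop, depend on the end states, and are not subject to an amplitude bound.

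\section{Introduction}

A few individuals can change the course of a large animal group, although most members of the group respond only to their neighbors. Engineers would like to direct teams of vehicles with the same economy, by addressing a few members and relying on local interactions for the rest. It is therefore of basic interest to know which collective motions can be commanded in this way.

Reynolds \cite{Reynolds} generated flocks from rules of separation, alignment and cohesion. Vicsek {\it et al.} \cite{Vicsek} isolated the alignment rule, and Jadbabaie {\it et al.} \cite{Jadbabaie} analyzed its convergence. Tanner {\it et al.} \cite{TJP} realized all three rules by pair potentials and velocity feedback. Wang {\it et al.} \cite{Wang} added masses, velocity damping and a constant reference velocity. They showed that a connected group adopts this velocity even if only one agent knows it; see \cite{Su} for later work on partially informed flocks. They also asked how a sheepdog brings a large group of sheep home. This task involves more than a common velocity, since the positions matter as well. It leads to the controllability problem for the flock, with the reference velocity as the input.

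For linear leader--follower networks, controllability depends delicately on the graph. The complete graph with equal weights cannot be controlled by one leader once there are two followers \cite{Tanner}, and symmetries and equitable partitions are general obstructions \cite{Rahmani}. Generic weights remove them \cite{Zamani}. Linearization gives local controllability of alignment models through one agent near almost every consensus state \cite{Caponigro}.

Less is known in the presence of nonlinear potentials. Sarychev \cite{Sarychev} studied forced chains of particles on a line. Cuneo and Eckmann \cite{CE} gave bracket criteria for networks with polynomial potentials in one dimension. Cuneo {\it et al.} \cite{CEHR} obtained approximate controllability of oscillator networks in any dimension under a graph condition which, for one actuated mass, allows only a path. Ko and Zuazua \cite{KZ} proved long-time controllability of the position of one evader repelled by one driver. The works closest to ours are those of Dorsz and Glass \cite{DG}, who controlled point vortices by one additional vortex, and of Mertz, Nersesyan and Rissel \cite{MNR}, who proved global exact controllability for singularly interacting particles. The idea of using the singularity as an actuator is already present there. Those systems are of first order, and the controlled particle acts directly on the particles that it moves. In a flock, the agents have inertia, most of them may have no informed neighbor, and close encounters may be forbidden.

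In this paper, we prove three results for the model of \cite{Wang} on an arbitrary fixed connected graph in dimension $n\geq2$.

1) With singular repulsion, either the signal does not affect the relative motion, or it controls the entire state exactly, in any time, between configurations outside finitely many subspaces of codimension $n$ (Theorem 1). One informed agent suffices, and then only collisions are excluded. One {\it uninformed} agent also suffices, with all the others receiving the same signal. No condition is placed on the symmetries of the graph or on the positive weights.

2) With forces that are bounded and not identically zero beyond a safety distance, the linear obstructions reappear. The Kalman condition for the velocity coupling is necessary and sufficient for joining all well separated states without violating that distance (Theorem 2). No singularity is used.

3) With one informed agent, no damping and power-law attraction, widely spaced generic formations can be rearranged with small accelerations and large separations (Theorem 3). This needs neither repulsion nor the Kalman condition.

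We enlarge the set of available inputs step by step, as in the saturation method of geometric control \cite{Jurdjevic}, and pass from approximate to exact steering by a fixed point argument, as in \cite{AS}. The out-and-back paths in Lemma 2 are a device from convex integration \cite{Gromov}. Control of many robots by a common signal has also been studied with external obstacles breaking the symmetry \cite{Becker}. Here the agents' own interactions play that role.

Section 2 describes the model, and Section 3 proves the first two results. Section 4 compares several control laws. Section 5 proves the third result. Examples and conclusions follow in Sections 6 and 7, and two auxiliary facts are proved in the Appendix.

\section{Problem Formulation}

Let $N\geq2$ agents with masses $m_i>0$ move in $\R^n$, $n\geq2$. The neighboring graph $\mathcal G=(\mathcal V,\cE)$ is fixed, undirected and connected, and $\mathcal N_i$ is the set of neighbors of agent $i$. The closed-loop dynamics is $\dot x^i=v^i$ and
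\begin{equation}
m_i\dot v^i=-\sum_{j\in\mathcal N_i}w_{ij}(v^i-v^j)-\sum_{j\in\mathcal N_i}\nabla_{x^i}V^{ij}(\|x^{ij}\|)-m_ig_i\big(v^i-v^0(t)\big)-k_iv^i .
\label{model}
\end{equation}
Here $x^{ij}=x^i-x^j$, $w_{ij}=w_{ji}>0$, and $V^{ij}=V^{ji}$ is of class $C^2$ on $(0,\infty)$. The constant $k_i\geq0$ is the velocity damping left after any compensation. The gains $g_i\geq0$ are not all zero, and agent $i$ is {\it informed} if $g_i>0$. The signal $v^0(t)\in\R^n$ is the only quantity that we may choose.

We write vectors of $\R^n$ as rows, so that the configuration $x$ and the velocity $v$ are $N\times n$ matrices. Let $\e_1,\ldots,\e_N$ be the standard basis of $\R^N$ and $\one$ its sum. For an edge $e$ with ends $i,j$, taken in a fixed order, put
\[b_e=\e_i-\e_j,\qquad F_e(r)=-(V^{ij})'(\|r\|)\,r/\|r\|.\]
Let $M=\mathrm{diag}(m_i)$, let $L=\sum_e w_eb_eb_e^T$ be the weighted Laplacian, and let $g=(g_1,\ldots,g_N)^T$. Then (\ref{model}) reads
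\begin{equation}
\ddot x+A\dot x=f(x)+gv^0,
\label{matrix}
\end{equation}
where
\[A=M^{-1}L+\mathrm{diag}(g_i+k_i/m_i),\qquad f(x)=M^{-1}\sum_{e\in\cE}b_eF_e(b_e^Tx).\]
The matrix $D=MA$ is symmetric, and it is positive definite because $\mathcal G$ is connected and $g\neq0$. Hence the eigenvalues of $A$ are real and positive.

Our objective is to prescribe all $2nN$ coordinates of the state $(x,v)$ by means of the $n$ components of $v^0$.

\section{Main Results}

We use the following terms.

\textbf{Definition 1}: (Steering) A configuration is {\it collision-free} if $x^i\neq x^j$ for all $i\neq j$, whether or not these agents are neighbors. One state can be {\it steered} to another in time $T$ if, for some $C^\infty$ signal, the solution of (\ref{model}) starting at the first state exists and is collision-free on $[0,T]$, and equals the second state at time $T$.

\textbf{Definition 2}: (Uniform flock) The flock is {\it uniform} if $g_1=\cdots=g_N$ and $k_1/m_1=\cdots=k_N/m_N$. Equivalently, both $g$ and $A\one$ are multiples of $\one$.

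We treat singular repulsion first, and then motion with a prescribed safety distance.

\subsection{Singular Repulsion}

\subsubsection{Families of Inputs}

The proofs pass through auxiliary systems with additional inputs. These have the form
\begin{equation}
\dot z=\Psi(z)+u,\qquad z\in X,\quad u\in\cU^n.
\label{aux}
\end{equation}
Here $X\subset\R^{N'\times n}$ is open, $\Psi$ is $C^1$ on $X$, $\cU$ is a subspace of $\R^{N'}$, and $\cU^n$ is the set of matrices with columns in $\cU$. Fix $z_0,z_1\in X$ and $T>0$.

\textbf{Definition 3}: (Family) A {\it $(\cU,X)$-family} consists of a closed ball $B$ with center $z_1$ and radius $\varrho>0$, and a continuous map $u:B\times[0,T]\to\cU^n$, with the following property. For each $\theta\in B$, the solution $z(\theta,\cdot)$ of (\ref{aux}) with input $u(\theta,\cdot)$ and initial value $z_0$ exists in $X$ on $[0,T]$, and
\begin{equation}
\|z(\theta,T)-\theta\|<\varrho .
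\label{slack}
\end{equation}

The trajectories of a family fill a compact subset of $X$, and (\ref{slack}) holds with a uniform margin.

\textbf{Lemma 1}: $i$) If $X$ is connected, an $(\R^{N'},X)$-family exists.

$ii$) If a $(\cU,X)$-family exists, there is one for which $u$ is smooth in $t$, $\partial_tu$ is jointly continuous, and $u$ takes any prescribed values in $\cU^n$ near $t=0$ and near $t=T$.

$iii$) In every family, some trajectory ends exactly at $z_1$.

\textbf{Proof}: For $i$), join $z_0$ to $z_1$ by a smooth path $z(t)$ in $X$. For $\theta$ in a small ball put $z(\theta,t)=z(t)+(t/T)(\theta-z_1)$, and read off $u$ from (\ref{aux}). For $ii$), change $u$ on two short end intervals and mollify in $t$. The change in $L^1(0,T)$ is arbitrarily small, uniformly in $\theta$. By Gronwall's inequality, the change in the trajectories is uniformly small. For $iii$), the continuous map $\theta\mapsto z_1+\theta-z(\theta,T)$ sends $B$ into itself, so it has a fixed point by Brouwer's theorem. \hfill$\square$

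For a finite set $\cR\subset\R^{N'}\setminus\{0\}$, put
\[X(\cR)=\{z:\ \alpha^Tz\neq0\ \text{for all }\alpha\in\cR\}.\]
This is the complement of finitely many subspaces of codimension $n\geq2$, so it is open and connected. The next lemma says that, if an available input changes the relative position along an edge, then the force on that edge can be treated as a further input.

\textbf{Lemma 2}: Let $b\in\cR$ and $c\in\cU$ satisfy $b^Tc=1$. Put $Y=X(\cR\setminus\R b)$ and
\begin{equation}
\cR'=\big(\cR\cup\{\alpha-(\alpha^Tc)b:\ \alpha\in\cR\}\big)\setminus\{0\}.
\label{Rprime}
\end{equation}
Suppose that, on $X(\cR)$,
\[\Psi(z)=\Psi_0(z)+\beta F(b^Tz),\qquad F(r)=\varphi(\|r\|)\,r/\|r\|,\]
where $\beta\in\R^{N'}$, $\Psi_0$ is $C^1$ on $Y$, $\varphi$ is $C^1$ on $(0,\infty)$, and $\limsup_{\rho\to0}\varphi(\rho)=+\infty$. If there is a $(\cU+\R\beta,X(\cR'))$-family, then there is a $(\cU,X(\cR))$-family.

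\textbf{Proof}: Let $\bar z(\kappa)$, $\kappa=(\theta,t)\in Q=B\times[0,T]$, be the trajectories of the given family. Write its input as $u_0+\beta\xi$, with $u_0\in\cU^n$ and $\xi\in\R^n$ continuous on $Q$. Put $\bar r=b^T\bar z$ and $\Pi=I-cb^T$. Then $\bar r\neq0$, $b^T\Pi=0$ and $\bar z=\Pi\bar z+c\bar r$. We will replace $\bar r$ by a curve $r$ that makes brief visits to the vicinity of the origin.

{\it Step 1: Paths to the singularity.} Consider
\[\Lambda_\kappa=\{r\in\R^n:\ \Pi\bar z(\kappa)+cr\in Y\}.\]
If $\alpha\in\cR\setminus\R b$, then $\Pi^T\alpha=\alpha-(\alpha^Tc)b$ belongs to $\cR'$. Hence $\alpha^T\Pi\bar z+(\alpha^Tc)r$ is nonzero at $r=0$ and vanishes for at most one $r$. Thus $\Lambda_\kappa$ has finite complement and contains $0$ and $\bar r(\kappa)$.

Let $\kappa_0\in Q$, and let $d$ be a standard basis vector of $\R^n$ or its negative. Since $n\geq2$, there is a smooth path $\gamma:[0,1]\to\Lambda_{\kappa_0}$ with
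\[\gamma(0)=\bar r(\kappa_0),\qquad \gamma(s)\neq0\ \text{for }s<1,\qquad \gamma(s)=(1-s)d\ \text{near }s=1.\]
Take a smooth function $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1/2,1]$. For all $\kappa$ in a compact neighborhood of $\kappa_0$ in $Q$, the path
\[\gamma(\kappa,s)=\gamma(s)+\phi(s)\big(\bar r(\kappa)-\bar r(\kappa_0)\big)\]
has the same properties with $\kappa$ in place of $\kappa_0$.

Split the components of $\xi$ into positive and negative parts and use a finite partition of unity. This gives
\[\xi=\sum_{l=1}^{\ell}\lambda_ld_l,\]
where each $\lambda_l\geq0$ is continuous and is supported in the relative interior of a compact set $Q_l\subset Q$ carrying such paths $\gamma_l$ for the direction $d_l$. Choose smooth $\sigma_l:Q\to[0,1]$, supported in that interior and equal to $1$ near $\supp\lambda_l$. Let $\bar\lambda$ bound all the $\lambda_l$. The set
\[\mathcal K=\bar z(Q)\cup\bigcup_l\{\Pi\bar z(\kappa)+c\gamma_l(\kappa,s):\ \kappa\in Q_l,\ 0\leq s\leq1\}\]
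is a compact subset of $Y$. It does not depend on the parameters chosen below.

{\it Step 2: The schedule.} Given $\varepsilon>0$, we construct $r:Q\to\R^n\setminus\{0\}$, continuous together with $\partial_tr$, such that for every $\theta$:

(a) $y:=\Pi\bar z+cr$ stays in $\mathcal K$;

(b) $r=\bar r$ at $t=0$, at $t=T$, and outside a set of times of measure at most $\varepsilon$;

(c) $\big\|\int_0^t\big(F(r)-F(\bar r)-\xi\big)\big\|\leq\varepsilon$ for $0\leq t\leq T$.

Divide $[0,T]$ into $J$ slots $[t_j,t_j+h]$, and each slot into $\ell$ equal cells with midpoints $t_{jl}$. Take $h$ so small that $\sigma_l(\theta,\cdot)=1$ on slot $j$ whenever $\lambda_l(\theta,t_j)>0$. Take $\rho>0$ so small that $\gamma_l(\kappa,1-\rho)=\rho d_l$ for all $l$, and such that $\varphi(\rho)>4\ell\bar\lambda$. By hypothesis, $\varphi(\rho)$ can be made arbitrarily large. Let $0<\eta<h/(4\ell)$, and let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. In cell $(j,l)$ put
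\[\tau(\theta)=\frac{h\lambda_l(\theta,t_j)}{\varphi(\rho)},\qquad
\psi(\kappa)=\chi\Big(\frac{t-t_{jl}}{\eta}\Big)\,\chi\Big(\frac{t_{jl}+\tau(\theta)-t}{\eta}\Big),\]
and define
\[r(\kappa)=\gamma_l\big(\kappa,(1-\rho)\sigma_l(\kappa)\psi(\kappa)\big)\quad\text{for }\kappa\in Q_l,\qquad r(\kappa)=\bar r(\kappa)\quad\text{otherwise}.\]
Then $r=\bar r$ near the ends of the cell and wherever $\sigma_l=0$. So $r$ has the stated regularity, never vanishes, and satisfies (a).

In each cell, $r$ can differ from $\bar r$ only on the dwell interval $[t_{jl},t_{jl}+\tau]$ and on two transit intervals of length $\eta$. The total length of all these intervals is at most
\begin{equation}
\ell T\bar\lambda/\varphi(\rho)+2J\ell\eta .
\label{length}
\end{equation}
If $\tau>0$, then $r=\rho d_l$ on the dwell interval. The integral of $F(r)$ over that interval is therefore $h\lambda_l(\theta,t_j)d_l$, and the dwell intervals of slot $j$ together contribute $h\xi(\theta,t_j)$. Those of an unfinished slot contribute at most $\ell h\bar\lambda$ in norm. Hence, as $h\to0$, the dwell contributions up to time $t$ converge to $\int_0^t\xi$, uniformly in $\theta,t,\rho,\eta$.

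The integral of $F(\bar r)$ over the dwell and transit intervals is at most a fixed multiple of (\ref{length}). On the transit intervals, $F(r)$ is bounded by a constant that depends on $\rho$ but not on $\eta$. Choosing first $h$, then $\rho$, and then $\eta$, we obtain (b) and (c).

{\it Step 3: Comparison.} Solve
\[\dot q=\Psi_0(\Pi q+cr)+\beta F(r)+u_0,\qquad q(0)=z_0,\]
and put $z=\Pi q+cr=q+c(r-b^Tq)$. Then $z(0)=z_0$, $b^Tz=r\neq0$, and
\[\dot z=\Psi(z)+u_0+c(\dot r-b^T\dot q).\]
The input in this equation lies in $\cU^n$ and is continuous in $(\theta,t)$.

Fix $\varrho_0>0$ such that the closed $\varrho_0$-neighborhood of $\mathcal K$ lies in $Y$. We have $z-y=\Pi(q-\bar z)$ and
\[q-\bar z=\int_0^t\big(\Psi_0(z)-\Psi_0(y)\big)+\int_0^t\big(\Psi_0(y)-\Psi_0(\bar z)\big)+\beta\int_0^t\big(F(r)-F(\bar r)-\xi\big).\]
As long as $\|z-y\|\leq\varrho_0$, properties (a)--(c) give
\[\|q-\bar z\|\leq K\int_0^t\|q-\bar z\|+K\varepsilon,\]
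with $K$ independent of $\varepsilon$ and $\theta$. Thus $\|q-\bar z\|\leq K\varepsilon e^{KT}$. For small $\varepsilon$, the solution exists on $[0,T]$ and $z$ stays in $Y$. Since $b^Tz\neq0$, it stays in $X(\cR)$. At time $T$ we have $y=\bar z$, so $z-\bar z=O(\varepsilon)$ there, and (\ref{slack}) persists. \hfill$\square$

\subsubsection{Controllability Analysis}

Introduce $p=v+Ax$, and consider
\begin{equation}
\dot x=p-Ax+\mu,\qquad \dot p=f(x)+\nu .
\label{first}
\end{equation}
This is (\ref{aux}) with $z=(x,p)$ and $N'=2N$. We take $\cU=C\times C'$, meaning that the columns of $\mu$ lie in $C\subset\R^N$ and those of $\nu$ in $C'\subset\R^N$. The flock (\ref{matrix}) is the case $\{0\}\times\R g$, with $\nu=gv^0$. Our state constraints concern only $x$. We therefore identify a set of configurations with its product with the $p$-space, and a constraint vector $\alpha\in\R^N$ with $(\alpha,0)$.

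\textbf{Lemma 3}: Let $X$ be a translation invariant open set of collision-free configurations. Suppose that $i$) $c\in C'$, or $ii$) $c=A\one$ and $\one\in C$. If (\ref{first}) has a $((C+\R c)\times C',X)$-family, then it has a $(C\times C',X)$-family.

\textbf{Proof}: Write $\mu=\mu_0+c\xi$ with $\mu_0\in C^n$. By Lemma 1, we may assume that $\xi$ and $\dot\xi$ are continuous and vanish near both end times. In case $i$), the pair $(x,p+c\xi)$ solves (\ref{first}) with inputs $(\mu_0,\nu+c\dot\xi)$. In case $ii$), the pair $(x-\one\xi,p)$ solves it with inputs $(\mu_0-\one\dot\xi,\nu)$, because $f$ is translation invariant. In both cases the end states are unchanged. \hfill$\square$

\textbf{Theorem 1}: Suppose that $V^{ij}(\rho)\to+\infty$ as $\rho\to0$ for every edge.

$i$) If the flock is uniform, the relative positions $x^{ij}(t)$ do not depend on the signal.

$ii$) If the flock is not uniform, there is a finite union $\cZ$ of subspaces of $\R^{N\times n}$ of codimension $n$ with the following property. For all $x_0,x_1\notin\cZ$, all $v_0,v_1\in\R^{N\times n}$ and all $T>0$, the state $(x_0,v_0)$ can be steered to $(x_1,v_1)$ in time $T$.

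$iii$) If exactly one agent is informed, $\cZ$ can be taken to be the set of configurations with a collision.

\textbf{Proof}: In the uniform case, $A$ is $M^{-1}L$ plus a multiple of the identity, and all rows of $gv^0$ are equal. Subtracting rows of (\ref{matrix}) gives a closed system for the $x^{ij}$ in which $v^0$ does not occur. This proves $i$).

For $ii$), put $c_0=g$ if $g\notin\R\one$, and $c_0=A\one$ otherwise. Then $c_0\notin\R\one$, so some edge vector $b_1$ has $b_1^Tc_0\neq0$. Starting from this edge, grow a spanning tree by attaching one vertex at a time. Let $b_1,\ldots,b_{N-1}$ be its edge vectors in this order, and put
\[C_l'=\spn\{g,M^{-1}b_1,\ldots,M^{-1}b_l\},\qquad C_l=C_l'+\R c_0,\qquad 0\leq l\leq N-1.\]
The vectors $M^{-1}b_l$ span the hyperplane $\{y:\one^TMy=0\}$, and $\one^TMg>0$. Hence $C_{N-1}=C_{N-1}'=\R^N$.

For each $l\geq1$ there is $c_l\in C_{l-1}$ with $b_l^Tc_l=1$. For $l=1$, take a multiple of $c_0$. For $l\geq2$, edge $l$ shares exactly one vertex $i$ with an earlier edge $j$. Then $b_l^TM^{-1}b_j=\pm1/m_i$, and a multiple of $M^{-1}b_j$ will do.

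Let $\cR_0=\{\e_i-\e_j:i\neq j\}$. Obtain $\cR_l$ from $\cR_{l-1}$ by (\ref{Rprime}) with $b=b_l$ and $c=c_l$. Let $\cZ$ be the complement of $X(\cR_{N-1})$.

Given the two states and $T$, Lemma 1 provides a $(C_l\times C_l',X(\cR_l))$-family for $l=N-1$. Suppose that such a family exists for some $l\geq1$. Lemma 3 $i$), with $c=M^{-1}b_l$, replaces $C_l$ by $C_{l-1}$. Now apply Lemma 2 with $\cR=\cR_{l-1}$ and
\[b=(b_l,0),\qquad c=(c_l,0),\qquad \beta=(0,M^{-1}b_l).\]
Its hypotheses hold. Indeed, the vectors of all other edges of $\mathcal G$ belong to $\cR_0$ and are not parallel to $b_l$, so $\Psi_0$ is $C^1$ on $Y$. Also, $\varphi=-(V^{ij})'$ is unbounded above near $0$, since otherwise $V^{ij}$ would be bounded above there. We obtain a $(C_{l-1}\times C_{l-1}',X(\cR_{l-1}))$-family.

By induction, there is a family in $X(\cR_0)$ with input space $\spn\{g,c_0\}\times\R g$. If $c_0\neq g$, then $\one\in\R g$ and $c_0=A\one$, so Lemma 3 $ii$) removes $c_0$. Lemma 3 $i$) then removes $g$ from the first factor. The result is a collision-free family for the flock itself, and Lemma 1 gives a smooth signal that reaches $(x_1,v_1)$ exactly.

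For $iii$), let agent 1 be the informed one. The first edge contains it, so we may number the agents so that $b_l=\e_{i}-\e_{l+1}$ for some $i\leq l$. Then $C_{l-1}=\spn\{\e_1,\ldots,\e_l\}$, and we may take $c_l=\e_i$. The map $\alpha\mapsto\alpha-(\alpha^Tc_l)b_l$ simply replaces $\e_i$ by $\e_{l+1}$. It sends $\cR_0$ into $\cR_0\cup\{0\}$, so $\cR_l=\cR_0$ for all $l$. \hfill$\square$

\textbf{Remark 1}: The set $\cZ$ does not depend on the potentials or on the weights. The assumption $n\geq2$ is needed because agents on a line cannot change order without colliding. Unbounded forces are needed for arbitrarily short times: if $f$ is bounded and $\alpha^Tg=0$, then $\alpha^Tp$ changes at a bounded rate under every signal.

\textbf{Remark 2}: Let all $k_i=0$. Under a constant signal, the invariance argument of \cite{Wang} leads to critical configurations of the total potential, which need not be minima. Theorem 1 allows the final formation to be selected. Let $x_1\notin\cZ$ be critical, for example a global minimizer with any desired location and orientation. Steer to $x_1$ with all velocities equal to $\bar v$, and hold $v^0=\bar v$ afterwards. From time $T$ on, the flock travels in exactly this formation.

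\subsection{Prescribed Safety Distance}

The construction above may bring neighbors very close together. We now fix $\delta>0$ and call a motion {\it $\delta$-safe} if $\|x^{ij}(t)\|>\delta$ for all $i\neq j$ and all $t$.

\textbf{Definition 4}: (Clear configuration) For a unit vector $d$, let $X_d$ be the set of configurations in which the orthogonal projections of the agents onto $d^\perp$ have mutual distances greater than $\delta$. A configuration is {\it $\delta$-clear} if it belongs to $X^\delta=\bigcup_dX_d$.

The set $X^\delta$ is open, and motions in it are $\delta$-safe. By Lemma 5 in the Appendix, it is connected and contains every configuration whose mutual distances exceed $\binom N2\delta$. We make the following assumption.

(B) For every edge, $(V^{ij})'$ is bounded and not identically zero on $(\delta,\infty)$.

This allows nonsingular potentials, and potentials of finite range greater than $\delta$. It implies that $f$ is bounded on the configurations with mutual distances greater than $\delta$.

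\textbf{Lemma 4}: Under (B), the matrices $f(x)$, $x\in X^\delta$, and $gu$, $u\in\R^n$, together span $\R^{N\times n}$.

\textbf{Proof}: Suppose that $MH$ is orthogonal to all of them, where $H$ has rows $H^i$. For an edge $e$ with $b_e=\e_i-\e_j$, put $\phi_e(r)=(H^i-H^j)\cdot F_e(r)$. Then
\begin{equation}
\sum_{e\in\cE}\phi_e(b_e^Tx)=0\qquad\text{for all }x\in X^\delta.
\label{sum}
\end{equation}
Fix such an edge and a vector $r$ with $\|r\|>\delta$. Placing all agents at equal steps on a line parallel to $r$ gives an $x\in X^\delta$ with $x^{ij}=r$. Differentiate (\ref{sum}) with respect to $x^j$. Only the term of edge $e$ in the resulting identity depends on $x^i$, so $\nabla\phi_e$ is constant near $r$. Thus $\phi_e$ is affine on the connected set $\{\|r\|>\delta\}$. It is bounded and odd, hence zero. By (B), the values of $F_e$ on this set span $\R^n$, so $H^i=H^j$. By connectivity, all rows of $H$ are equal. Finally, $g^TMH=0$ and $g^TM\one>0$ give $H=0$. \hfill$\square$

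\textbf{Theorem 2}: Under (B), the following are equivalent.

$i$) For any two states with $\delta$-clear configurations and arbitrary velocities, the first can be steered to the second by a $\delta$-safe motion in every sufficiently long time.

$ii$) The Kalman condition holds:
\begin{equation}
\mathrm{rank}\,[\,g,\ Ag,\ \ldots,\ A^{N-1}g\,]=N.
\label{kalman}
\end{equation}

\textbf{Proof}: If (\ref{kalman}) fails, the Hautus test gives $\alpha\in\R^N\setminus\{0\}$ and $\lambda>0$ with $\alpha^Tg=0$ and $\alpha^TA=\lambda\alpha^T$. Then
\[\frac{d}{dt}\alpha^Tv=-\lambda\alpha^Tv+\alpha^Tf(x).\]
On $\delta$-safe motions, the last term is bounded by a constant $K$ independent of the signal. Hence $\|\alpha^Tv(t)\|\leq\max\{\|\alpha^Tv(0)\|,K/\lambda\}$ at all times, and $i$) fails.

Now assume (\ref{kalman}), and let $(x_0,p_0)$ and $(x_1,p_1)$ be the end states in the variables of (\ref{first}).

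{\it Step 1: An $(\R^N\times\R g,X^\delta)$-family.} With $\mu$ unrestricted, $x(t)$ may be any smooth path in $X^\delta$. By Lemma 4, choose $y_1,\ldots,y_m\in X^\delta$ such that the $f(y_l)$ and the $gu$ span $\R^{N\times n}$. Note that $-y_l\in X^\delta$ and $f(-y_l)=-f(y_l)$.

Take a smooth path $[0,1]\to X^\delta$ that starts at $x_0$, pauses at each of the points $\pm y_l$, and then equals $x_1$ on $[1/2,1]$. For $\theta=(\theta_x,\theta_p)$ in a small ball $B$ about $(x_1,p_1)$, add $\chi(t)(\theta_x-x_1)$ to it, where $\chi$ increases smoothly from $0$ on $[0,1/2]$ to $\chi(1)=1$. Let $P(\theta)$ be the integral of $f$ along this path. A linear right inverse provides continuous $a_l(\theta)\in\R$ and $u(\theta)\in\R^n$ with
\[\theta_p=p_0+P(\theta)+2\sum_la_l(\theta)f(y_l)+gu(\theta).\]
For any $\tau\geq\max_{l,\theta}|a_l(\theta)|$, lengthen the pause at $\pm y_l$ by $\tau\pm a_l(\theta)$. The total time $T=1+2m\tau$ does not depend on $\theta$. Take $\nu=gu(\theta)/T$, obtain $p$ by integration, and put $\mu=\dot x-p+Ax$. The final state is exactly $\theta$. So the family exists for every large $T$. Denote its trajectories by $(\bar x,\bar p)$, and put $Q=B\times[0,T]$.

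{\it Step 2: Replacing $\mu$ by pulses.} For $\kappa\in Q$, the unit vectors $d$ with $\bar x(\kappa)\in X_d$ form a nonempty open subset of the sphere. This subset contains a basis of $\R^n$, and the same basis serves for all nearby $\kappa$. A partition of unity therefore gives
\[\mu=\sum_{l=1}^\ell\mu_ld_l,\qquad \mu_l:Q\to\R^N\ \text{continuous},\qquad \bar x(\supp\mu_l)\subset X_{d_l}.\]
Use slots and cells as in Lemma 2. Inside cell $(j,l)$, choose an open interval of length $\eta$ and a smooth $\phi\geq0$ supported in it with integral $1$. On this cell put $\tilde\mu=h\phi(t)\mu_l(\theta,t_j)d_l$. As $h\to0$, the integral $\int_0^t(\tilde\mu-\mu)$ tends to zero uniformly in $\theta,t,\eta$.

By (\ref{kalman}), there is a smooth scalar function $\omega$, supported in the same interval and depending linearly on $\mu_l(\theta,t_j)$, for which
\[\dot\zeta=-A\zeta+g\omega-h\phi\,\mu_l(\theta,t_j)\]
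has a solution $\zeta(t)\in\R^N$ that vanishes outside the interval. Compactly supported smooth inputs suffice here because they are dense in $L^1$ and the state space is finite dimensional. Put $Z=\zeta d_l$ on the cell. With initial value $(x_0,p_0)$, solve
\[\dot q=p-Aq+\tilde\mu,\qquad \dot p=f(q+Z)+\nu .\]
Then $x=q+Z$ satisfies $\dot x=p-Ax+g\omega d_l$ on cell $(j,l)$. So $(x,p)$ solves (\ref{first}) with continuous inputs and input space $\R g\times\R g$.

{\it Step 3: Comparison.} Choose $\varrho_0>0$ such that the closed $2\varrho_0$-neighborhoods of $\bar x(Q)$ and of each $\bar x(\supp\mu_l)$ lie in $X^\delta$ and $X_{d_l}$, respectively. Take $h$ so small that $\bar x$ varies by less than $\varrho_0$ on each slot. Suppose that $\|q-\bar x\|\leq\varrho_0$. If $Z\neq0$ in cell $(j,l)$, then $(\theta,t_j)\in\supp\mu_l$, so $q\in X_{d_l}$. Adding $Z$ moves every agent parallel to $d_l$. Hence $x\in X_{d_l}$, however large $Z$ is.

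It follows that $x\in X^\delta$, and that $f(q+Z)-f(q)$ is bounded independently of $h$ and $\eta$. This difference vanishes outside a set of times of measure $J\ell\eta$. As long as $\|q-\bar x\|\leq\varrho_0$, the error $E=\|q-\bar x\|+\|p-\bar p\|$ therefore satisfies
\[E(t)\leq K\int_0^tE+\Big\|\int_0^t(\tilde\mu-\mu)\Big\|+KJ\ell\eta,\]
with $K$ independent of $\theta,h,\eta$. Choose $h$ small and then $\eta$ small. By Gronwall's inequality, the solution exists on $[0,T]$ and $E$ is uniformly as small as we wish. Since $Z$ vanishes at both end times, we have an $(\R g\times\R g,X^\delta)$-family. Lemma 3 $i$) and Lemma 1 complete the proof. \hfill$\square$

The Kalman condition also removes the extra subspaces from Theorem 1.

\textbf{Corollary 1}: Suppose that each $V^{ij}$ tends to $+\infty$ at $0$ and has bounded derivative on $[1,\infty)$, and that (\ref{kalman}) holds. Then any collision-free state can be steered to any other in any time $T>0$.

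\textbf{Proof}: By (\ref{kalman}), the flock is not uniform. Let $x_0$ be the initial configuration. By Lemma 5, $x_0\in X_d$ for some $d$ if $\delta$ is small. Choose $\zeta_1\in\R^N$ with $x_0+\zeta_1d\notin\cZ$; each vector of $\cR_{N-1}$ excludes at most a hyperplane of choices. Choose a smooth $\omega$ supported in $(0,\eta)$ that drives $\dot\zeta=-A\zeta+g\omega$ from $0$ to $\zeta_1$ in time $\eta$.

Under the signal $v^0=\dot\omega d$, the matrix $q=x-\zeta d$ has the same initial data as $x$ and solves $\ddot q+A\dot q=f(q+\zeta d)$. While $q\in X_d$, the right side is bounded independently of $\eta$, so $q=x_0+O(\eta)$. For small $\eta$, the motion stays in $X_d$ and ends outside $\cZ$. The same argument applies backward in time from the final state, with $-A$ in place of $A$. Join the two resulting states by Theorem 1 in time $T-2\eta$, using a signal that vanishes near its ends. \hfill$\square$

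\section{Discussions on Various Control Laws}

The control laws proposed in \cite{Wang} all lead to the same limiting velocity under a constant signal. Theorem 1 separates them. In this section the potentials blow up at zero, and ``controllable'' refers to conclusion $ii$) of that theorem.

1) Suppose that every agent uses the momentum feedback $-m_i(v^i-v^0)$ and that the damping is absent or exactly cancelled. Then $g=\one$ and the flock is uniform. The signal can only translate the group. The same holds if the interaction terms are also multiplied by $m_i$, since division by $m_i$ gives (\ref{model}) with unit masses.

2) Suppose that the feedback in 1) is replaced by $-(v^i-v^0)$. In both variants $g_i=1/m_i$. The flock is controllable if and only if the masses are not all equal.

3) Suppose that every agent uses the momentum feedback and that the damping is not compensated. The flock is controllable if and only if the ratios $k_i/m_i$ are not all equal.

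4) Suppose that $N_1$ agents use the momentum feedback and the others receive no signal, where $1\leq N_1<N$. Then the flock is always controllable. By Lemma 6 in the Appendix, (\ref{kalman}) holds for almost all weights. Theorem 2 and Corollary 1 then apply under their assumptions on the forces.

\textbf{Remark 3}: It was observed in \cite{Wang} that a single uninformed agent makes the motion of the center of mass hard to estimate. Cases 1) and 4) show the extent of this change. With no uninformed agent, the shape evolves independently of the signal. With one, the signal controls the shape as well as the center of mass.

\section{Extensions and Discussions}

The signals constructed so far may demand large accelerations. We now show that a widely spaced flock can be rearranged with small ones, on every connected graph and for all positive weights. The reason is that a decaying attraction, viewed on a large scale, is itself a singular force.

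\textbf{Theorem 3}: Suppose that only agent 1 is informed, that all $k_i=0$, and that for some $a>0$ and every edge $e=\{i,j\}$,
\[\rho^a(V^{ij})'(\rho)\to K_e\in(0,\infty)\qquad\text{as }\rho\to\infty.\]
There is a finite union $\cZ'$ of subspaces of codimension $n$ such that, for any $y_0,y_1\notin\cZ'$, there are constants $K,s_0>0$ with the following property. Let $s\geq s_0$, and let the flock start in the configuration $sy_0$ with all velocities equal to any $\bar v\in\R^n$. Then a smooth signal brings it to a translate of $sy_1$ at time $T=s^{1+a}$. During the motion, for all $i\neq j$,
\[\|x^{ij}\|\geq s/K,\qquad \|v^i-v^j\|\leq Ks^{-a},\qquad \|\dot v^i\|\leq Ks^{-a},\]
and at the end $\|v^i(T)-\bar v\|\leq Ks^{-a}$.

\textbf{Proof}: The functions $f_s(y)=s^af(sy)$ converge, locally uniformly on collision-free configurations, to
\[f_\infty(y)=-M^{-1}\sum_eK_e\,b_e\frac{b_e^Ty}{\|b_e^Ty\|^{a+1}}.\]
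Put $c_0=A^{-1}\one=D^{-1}M\one$. We first control the limit system
\begin{equation}
y'=A^{-1}f_\infty(y)+c_0U,\qquad U(\tau)\in\R^n,\quad 0\leq\tau\leq1.
\label{limit}
\end{equation}

{\it Step 1: Every edge becomes available.} Start with $\cU=\R c_0$. As long as some unused edge $e$ has $b_e^T\cU\neq\{0\}$, mark it as used and add $D^{-1}b_e$ to $\cU$. Let $\cE_1$ and $\cE_2$ be the used and unused edges at the end. Then
\[b_e^Tc_0=0,\qquad b_e^TD^{-1}b_{e'}=0\qquad (e\in\cE_2,\ e'\in\cE_1).\]
Since $D^{-1}$ is positive definite, the spans of the edge vectors of $\cE_1$ and $\cE_2$ meet only in $0$. The edge vectors of a cycle have a vanishing signed sum, while every proper subset of them is independent. Hence no cycle meets both $\cE_1$ and $\cE_2$.

Suppose that $\cE_2\neq\emptyset$. Take a component $S$ of $(\mathcal V,\cE_2)$ with at least two vertices, and delete its edges from $\mathcal G$. No two vertices of $S$ remain connected. Otherwise, a shortest path between distinct vertices of $S$ would begin with an edge of $\cE_1$ and would close through $S$ to a cycle meeting both sets. So the remaining graph has a component $P$ that does not contain agent 1. All edges of $\mathcal G$ leaving $P$ belong to $\cE_2$. Summing the rows of $Dc_0=M\one$ over $P$ gives $0=\sum_{i\in P}m_i$, a contradiction.

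Thus all edges are used, and the final space is $D^{-1}\spn\{M\one,\ b_e\ (e\in\cE)\}=\R^N$. Starting from $\cR_0$, enlarge the constraint set by (\ref{Rprime}) at each step of the procedure, using a vector $c$ of the current space with $b_e^Tc=1$. Let $\cZ'$ be the complement of $X(\cR)$ for the final set $\cR$. Apply Lemma 1, and then Lemma 2 to the edges in reverse order, with $\beta=-D^{-1}b_e$ and $\varphi(\rho)=K_e\rho^{-a}$. We obtain a collision-free family $U(\theta,\tau)$ for (\ref{limit}) from $y_0$ to $y_1$, which we take smooth in $\tau$. All constraint vectors are orthogonal to $\one$, so $\cZ'$ is translation invariant. We may therefore assume that the first rows of $y_0$ and $y_1$ vanish.

{\it Step 2: Return to the flock.} Put $\varepsilon=s^{-1-a}$ and $\tau=\varepsilon t$. Define the signal, and a new unknown $y$, by
\[v^0(t)=\bar v-s\int_0^\tau U,\qquad x(t)=\one\int_0^tv^0+s\,y(\tau).\]
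Since $A\one=g$, equation (\ref{matrix}) becomes
\begin{equation}
\varepsilon y''+Ay'=f_s(y)+\one U,\qquad y(0)=y_0,\quad y'(0)=0.
\label{scaled}
\end{equation}
Fix a compact collision-free neighborhood of the trajectories of the family. While $y$ stays in it, the right side of (\ref{scaled}) is bounded, uniformly in $\theta$ and large $s$. The eigenvalues of $A$ are positive, so variation of constants bounds $y'$ uniformly as well. Integration gives
\[y(\tau)=y_0+\int_0^\tau\big(A^{-1}f_s(y)+c_0U\big)-\varepsilon A^{-1}y'(\tau).\]
By Gronwall's inequality, for large $s$ the solution exists on $[0,1]$, and it converges to the solution of (\ref{limit}) uniformly in $(\theta,\tau)$. So (\ref{slack}) persists, and the fixed point argument of Lemma 1 gives a $\theta$ with $y(1)=y_1$.

The lower bound on distances follows from compactness. The next two bounds follow from
\[v=\one v^0+s^{-a}y',\qquad \dot v=s^{-a}\big(f_s(y)-Ay'\big).\]
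Finally, multiply (\ref{scaled}) by $\one^TM$ and integrate over $[0,1]$. We have $\one^TMf_s=0$ and $\one^TMA=m_1g_1\e_1^T$, and the first row of $y$ vanishes at both ends. Hence $\int_0^1U=O(\varepsilon)$. This gives $v^0(T)-\bar v=O(s^{-a})$, and the last bound follows. \hfill$\square$

\textbf{Remark 4}: The total force $m_i\dot v^i$ demanded of each agent tends to zero as $s\to\infty$. The common speed may nevertheless reach order $s$ during the maneuver, because the maneuver is long.

\section{Examples}

The potential used in the simulations of \cite{Wang} is
\[V(\rho)=5\ln\rho^2+5/\rho^2,\qquad V'(\rho)=10/\rho-10/\rho^3.\]
It satisfies the hypotheses on potentials in all our results, for every $\delta>0$ and with $a=1$. The following examples use this potential, unit masses, $k_i=0$ and $g_i\in\{0,1\}$.

1) Take the complete graph on $N\geq3$ agents with unit weights, and let agent 1 be the only informed one. The plane spanned by $\e_1$ and $\one$ is invariant under $A$, so the rank in (\ref{kalman}) is $2$. By Theorem 1, all collision-free states are nevertheless reachable from each other in any time. By Theorem 2, no single safety distance can be kept for all final velocities. By Theorem 3, widely spaced generic formations can still be rearranged with large separations.

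2) Take a path of three agents with unit weights, where only the middle one is informed. If the two end agents start with equal positions and velocities, they coincide forever under every signal. So even coincidences between non-neighbors can obstruct controllability.

3) Take four agents with $w_{12}=w_{13}=w_{24}=1$, $w_{34}=3/2$ and no other edges. Let agents 1 and 2 be informed. When $x^{12}=x^{34}$ and $\dot x^{12}=\dot x^{34}$, both differences obey $\ddot r=-3\dot r+2F(r)$, where $F$ is the common edge force. This set of moving parallelograms is therefore invariant under every signal. Thus part $iii$) of Theorem 1 fails in general for several informed agents.

\section{Conclusions}

We have studied the reference velocity as a control input for flocks with a fixed connected graph in dimension at least two. With singular repulsion, every nonuniform flock is exactly controllable in arbitrarily short time between configurations outside finitely many subspaces of codimension $n$. With one informed agent, this holds between all collision-free states. With bounded, nontrivial forces beyond a safety distance, the Kalman condition decides whether all clear states can be joined safely. With one informed agent, no damping and power-law attraction, widely spaced generic formations can be rearranged with small accelerations. Our constructions require knowledge of the parameters and of the initial state. Estimates of the control effort, and feedback designs that use only local measurements, are left open.

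\section{Appendix: Two Auxiliary Facts}

\textbf{Lemma 5}: Every configuration whose mutual distances exceed $\binom N2\delta$ is $\delta$-clear, and $X^\delta$ is connected.

\textbf{Proof}: Let $d=(\cos\phi,\sin\phi,0,\ldots,0)$, $0\leq\phi<\pi$. The projection of a vector $r$ onto $d^\perp$ has length at least $\|r\|\,|\sin(\phi-\phi_0)|$, for some $\phi_0$ depending on $r$. If $\|r\|>\delta$, the angles for which this length is at most $\delta$ have measure at most $2\arcsin(\delta/\|r\|)\leq\pi\delta/\|r\|$. Summed over the $\binom N2$ vectors $x^{ij}$, this is less than $\pi$. The first claim follows.

Two points of $X^\delta$ can be joined by a collision-free path. A sufficiently large dilation of this path lies in $X^\delta$ by the first claim. Dilation by any factor at least $1$ maps $X^\delta$ into itself, so each of the two points is joined to its dilate within $X^\delta$. \hfill$\square$

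The next lemma is a variant, for a common signal, of the structural controllability result in \cite{Zamani}.

\textbf{Lemma 6}: Let $g\in\{0,1\}^N$ be nonconstant. For any masses and damping gains, (\ref{kalman}) holds for all weights outside the zero set of a nonzero polynomial.

\textbf{Proof}: The determinant of the matrix in (\ref{kalman}) is a polynomial in the weights. Its homogeneous part of degree $\binom N2$ is the same determinant with $M^{-1}L$ in place of $A$. The matrix $M^{-1}L$ is self-adjoint for $\langle y,y'\rangle=\sum_im_iy_iy_i'$. It thus suffices to find nonnegative weights for which its eigenvalues are simple and no eigenvector is orthogonal to $g$.

Grow a spanning tree from an edge $\{1,2\}$ with $g_1=1$ and $g_2=0$, numbering the vertices in order of attachment. Give all other edges weight zero. We obtain the required property on the first $l$ vertices by induction. The case $l=1$ is clear.

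Attach vertex $l+1$ with a small weight $\varepsilon>0$. The $l-1$ old positive eigenvalues remain simple, and their eigenvectors remain nonorthogonal to $g$. The eigenvalue $0$ is simple by connectivity, and $\langle\one,g\rangle>0$. The remaining eigenvalue is positive and small, hence simple. Its eigenline is orthogonal to the others. As $\varepsilon\to0$, it therefore tends to the line through the vector with entries $1/(m_1+\cdots+m_l)$ on the first $l$ vertices and $-1/m_{l+1}$ on the last. The inner product of this vector with $g$ is $\bar g_l-g_{l+1}$, where $\bar g_l$ is the mass-weighted mean of $g_1,\ldots,g_l$. This equals $1$ for $l=1$, and it is nonzero for $l\geq2$ because $0<\bar g_l<1$. So a small $\varepsilon$ completes the induction. \hfill$\square$

\end{document}
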